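\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Recovering a symmetric tensor of degree three\\ by counting its rank decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obster and Sasakura count the approximate rank-$R$ decompositions of a tensor $Q$ by the volume of those lying within squared distance $\Delta$ of $Q$, and they compute the average of this volume over $Q$. We ask how much the volume remembers about $Q$ before it is averaged. For real symmetric tensors of degree three in $N$ dimensions, we prove that for any single $R\geq R_0(N)$ the volume, as a function of $\Delta$ and of the regulator, determines $Q$ up to an orthogonal transformation. No genericity is assumed. This holds for every exponent $w\geq1$ of the measure if the weights are cut off sharply, and for all but finitely many $w$ if the regulator is Gaussian. In the same cases, the moments of the volume span all invariant polynomials of any given degree once $R$ is large enough. Examples built from Clifford matrices show that $R_0(N)\geq\log_2N-5$. We obtain no explicit upper bound on $R_0(N)$.
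\end{abstract}

\section{Introduction}
In the canonical tensor model (CTM) of quantum gravity~\cite{CTM}, a spatial slice is described by a real symmetric tensor $Q_{abc}$, and tensors related by $O(N)$ describe the same slice. Geometry is read off from an approximate tensor rank decomposition, whose terms serve as points~\cite{KOS}. To measure how many such decompositions there are, Obster and Sasakura~\cite{OS} introduced the volume
\begin{equation*}
 \mathcal{V}_R(Q,\Delta)=\int \dd\Phi\;\Theta(\Delta-\|Q-\Phi\|^2),
\end{equation*}
where $\Phi$ runs over sums of $R$ rank-one tensors and the integral is suitably regulated. They found that its average over unit tensors is a hypergeometric function of $\Delta$, which depends on very little besides the dimension of the tensor space.

The simplicity of the average makes one wonder what was lost by averaging. The volume is an $O(N)$-invariant function of $Q$, so one may ask:
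\begin{itemize}
 \item Can two inequivalent tensors have the same number of approximate decompositions at every accuracy?
 \item If a large rank prevents this, how large must it be?
\end{itemize}
An answer for generic tensors would not be enough here. The wave functions of the CTM are expected to peak at tensors with Lie-group symmetries~\cite{Sym}, which are far from generic.

We answer the first question for all real symmetric tensors of degree three. If $R$ is large enough in terms of $N$, the regulated volume, as a function of $\Delta$ and of the regulator, is a complete invariant of $Q$ (proposition~\ref{prop:main}). Two regulators are used in~\cite{OS}, and the measure contains an exponent $w\geq1$. Our result holds for the sharp cutoff with every $w$, and for the Gaussian regulator with all but finitely many $w$. For the second question we prove a lower bound, logarithmic in $N$ (proposition~\ref{prop:clifford}).

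Several related sets of invariants have been studied. For $R=1$ the volume contains the norm of $Q$ and the moments of the cubic form $Q(\phi)$ on the sphere. These moments carry the same information as the balanced invariants generated by Gurau's tensor resolvent~\cite{Gurau}, and our examples show that they do not separate all orbits. Eigenvalues do not do so either~\cite{FHRY}. The closest result we know of that covers every tensor is due to Assaad~\cite{Assaad}. It states that a polynomial is determined up to $O(N)$ by the mixed moments of its values at several correlated Gaussian vectors. That theorem holds in every degree and has explicit bounds, but it requires all entries of the covariance matrix of these vectors to be varied independently. The volume gives no such freedom. It sees the mutual positions of the $R$ terms only through the single number $\|\Phi\|$, and we show that in degree three this suffices.

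The proof reads information from the critical values of $\|\Phi\|^2$ by stationary phase, a method familiar from inverse spectral theory~\cite{DG}. At a critical point, every term of the decomposition is an eigenvector of $\Phi$. Terms may coincide, so that equal weights imitate arbitrary integer weights. Draisma, Ottaviani and Tocino~\cite{DOT} proved that a general symmetric tensor is a linear combination of powers of its complex eigenvectors, which suggests that the critical tensors are plentiful. The difficulty is that different critical points may have the same critical value and cancel each other. We exclude this for a large family of critical points near the orthogonally decomposable tensors, whose eigenvectors were described by Robeva~\cite{Robeva}.

Section~\ref{sec:volume} defines the volumes and the critical points we need, which we call isolated configurations. Section~\ref{sec:derivation} derives the main result from their existence, and section~\ref{sec:existence} proves that they exist. Section~\ref{sec:small} treats small ranks, and section~\ref{sec:conclusion} discusses what remains open. A technical lemma and the standard results used are collected in the appendices.

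\section{The volume and its moments}\label{sec:volume}
Let $V={\rm Sym}^3(\mathbb{R}^N)$ with $N\geq2$, and let $Q\cdot P=Q_{abc}P_{abc}$. For $\Phi\in V$ we write $\Phi(x)=\Phi_{abc}x_ax_bx_c$, and $\Phi x^2$ for the vector $\Phi_{abc}x_bx_c$. A decomposition with $R$ terms and its volume element are
\begin{equation}\label{eq:Phi}
 \Phi=\sum_{\alpha=1}^R\lambda_\alpha(\phi^\alpha)^{\otimes3},\qquad
 \dd\Phi_w=\prod_{\alpha=1}^R\lambda_\alpha^{w-1}\dd\lambda_\alpha\,\dd\phi^\alpha,
\end{equation}
where $\lambda_\alpha\geq0$, $\phi^\alpha\in S^{N-1}$ and $w\geq1$. Since the degree is odd, this is equivalent to the convention of~\cite{OS}, where $\lambda_\alpha\in\mathbb{R}$ and $\phi^\alpha$ lies on a hemisphere. The two regulated volumes are
\begin{align*}
 \mathcal{V}_R^{\Lambda}(Q,\Delta)&=\int_{\lambda_1,\ldots,\lambda_R\leq\Lambda}\dd\Phi_w\;\Theta(\Delta-\|Q-\Phi\|^2),\\
 \mathcal{V}_R^{\epsilon}(Q,\Delta)&=\int\dd\Phi_w\;\Theta(\Delta-\|Q-\Phi\|^2)\,\e^{-\epsilon\sum_\alpha\lambda_\alpha^2}.
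\end{align*}
In~\cite{OS} the first regulator is used for the numerical work, with $w=1$, and the second for the analytic work.

Let $X$ be the random tensor~\eqref{eq:Phi} in which all variables are independent, the $\phi^\alpha$ are uniform, and the weights have one of the following laws:
\begin{itemize}
 \item[(C)] density $w\lambda^{w-1}$ on $[0,1]$;
 \item[(G)] density proportional to $\lambda^{w-1}\e^{-w\lambda^2/2}$ on $[0,\infty)$;
 \item[(U)] $\lambda=1$.
\end{itemize}
Up to a factor independent of $Q$ and $\Delta$, each volume equals
\begin{equation}\label{eq:prob}
 \mathbb{P}\left(\|Q-sX\|^2\leq\Delta\right),
\end{equation}
with the law (C) and $s=\Lambda$, or with the law (G) and $s=\sqrt{w/(2\epsilon)}$. The law (U) is the limit of both as $w\to\infty$. Let $\mathcal{I}_q$ be the space of $O(N)$-invariant homogeneous polynomials of degree $q$ on $V$. We call
\begin{equation}\label{eq:moments}
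 M_{q,r}(Q):=\E\left[(Q\cdot X)^q\,\|X\|^{2r}\right]\in\mathcal{I}_q
\end{equation}
the moments of the volume.

A unit vector $\phi$ is an \emph{eigenvector} of $\Phi$ if $\Phi\phi^2=h\phi$, and then its eigenvalue is $h=\Phi(\phi)$. Equivalently, $\phi$ is a critical point of the cubic form on the sphere. It is \emph{non-degenerate} if the Hessian there is invertible, that is, if the equations $\Phi\phi^2=h\phi$, $\phi\cdot\phi=1$ have an invertible Jacobian in $(\phi,h)$.

A \emph{configuration} of length $R$ is a list of $R$ pairs $(\lambda_\alpha,\phi^\alpha)\in[0,1]\times S^{N-1}$. Its tensor is~\eqref{eq:Phi} and its \emph{energy} is $H=\|\Phi\|^2$. Note that
\begin{equation}\label{eq:gradient}
 \frac{\partial H}{\partial\lambda_\alpha}=2\Phi(\phi^\alpha),\qquad
 \nabla_{\phi^\alpha}H=6\lambda_\alpha\left(\Phi(\phi^\alpha,\phi^\alpha,\cdot)-\Phi(\phi^\alpha)\,\phi^\alpha\right),
\end{equation}
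where $\Phi(x,x,\cdot)=\Phi x^2$. We call a configuration \emph{balanced} if every $\phi^\alpha$ is an eigenvector of $\Phi$, and $\lambda_\alpha=1$ whenever the eigenvalue of $\phi^\alpha$ is nonzero. A balanced configuration of length $R$ is \emph{isolated} if it has the following two properties.
\begin{enumerate}
 \item[(I1)] All its eigenvalues are nonzero, so all its weights are $1$, and the kernel of the Hessian of $H$ on $(S^{N-1})^R$ consists of the infinitesimal rotations.
 \item[(I2)] Every balanced configuration of length at most $R$ with the same energy has length $R$, and is obtained from the given one by an orthogonal transformation and a permutation of the terms.
\end{enumerate}
Finally, we say that $R$ \emph{resolves the degree} $q$ if no nonzero element of $\mathcal{I}_q$ vanishes at the tensors of all isolated configurations of length $R$. Proposition~\ref{prop:resolve} will show that every sufficiently large $R$ does so.

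\section{Derivation of the reconstruction result}\label{sec:derivation}
We first show that the moments contain all invariants, and then that the volume determines the moments.

\begin{proposition}\label{prop:span}
Suppose that $R$ resolves the degree $q$. Then the moments $M_{q,r}$, $r=0,1,2,\ldots$, span $\mathcal{I}_q$. This holds for the law {\rm(U)}, for the law {\rm(C)} with every $w\geq1$, and for the law {\rm(G)} with all but finitely many $w\geq1$.
\end{proposition}
\begin{proof}
The forms of degree $q$ on $V$ carry an inner product in which the product of $u$ with $Q\mapsto(Q\cdot X)^q$ is $u(X)$. It therefore suffices to show that, for $u\in\mathcal{I}_q$,
\begin{equation}\label{eq:orth}
 \E\left[u(X)\,\|X\|^{2r}\right]=0\quad\text{for all }r\geq0
\end{equation}
implies $u=0$.

{\bf Step one}: The laws (U) and (C).\\
Take an isolated configuration of length $R$. Let $\Phi_0$ be its tensor, $H_0$ its energy and $\mathcal{O}$ its orbit under $O(N)\times S_R$. Let $\chi$ be a smooth function, supported close to $H_0$ and equal to $1$ near $H_0$. As $H=\|X\|^2$ is bounded,~\eqref{eq:orth} and polynomial approximation give
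\begin{equation}\label{eq:osc}
 \E\left[u(X)\,\chi(H)\,\e^{i\tau H}\right]=0\qquad(\tau\in\mathbb{R}).
\end{equation}

Consider a point of the integration domain with $H=H_0$. Suppose that the derivatives of $H$ vanish there with respect to every $\phi^\alpha$ and every $\lambda_\alpha$ lying in $(0,1)$. By~\eqref{eq:gradient}, deleting the terms of weight zero leaves a balanced configuration, so the point lies in $\mathcal{O}$ by (I2). Near any other point of the level set we can integrate by parts in one of these variables. The density is smooth in that variable and no boundary terms occur. By a partition of unity, everything outside a small neighbourhood of $\mathcal{O}$ thus contributes less than any power of $1/\tau$ as $\tau\to\infty$, provided the support of $\chi$ is small enough.

For the law (C), we have $\partial H/\partial\lambda_\alpha\neq0$ near $\mathcal{O}$ by (I1). Repeated integration by parts in each $\lambda_\alpha$ reduces the integral to the corner $\lambda_1=\cdots=\lambda_R=1$. There the amplitude has an asymptotic expansion in $1/\tau$, whose leading term is $u$ times
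\begin{equation*}
 (i\tau)^{-R}\,w^R\prod_\alpha\left(2\Phi(\phi^\alpha)\right)^{-1}.
\end{equation*}
This factor is a nonzero constant on $\mathcal{O}$. For both laws we can now apply the stationary phase formula~\eqref{eq:stationary}, by (I1). The components of $\mathcal{O}$ are permuted by symmetries of the integral, so they contribute equally. Hence the left-hand side of~\eqref{eq:osc} is
\begin{equation*}
 c\,\tau^{-a}\,\e^{i\tau H_0}\left(u(\Phi_0)+O(1/\tau)\right)
\end{equation*}
for some $a$ and some $c\neq0$. So $u(\Phi_0)=0$. Since $R$ resolves the degree $q$, we conclude that $u=0$.

{\bf Step two}: The law (G).\\
Odd powers of $\lambda_\alpha$ drop out of~\eqref{eq:orth}, by the symmetry $\phi^\alpha\to-\phi^\alpha$. The even moments are $\E\lambda^{2a}=\prod_{j=0}^{a-1}(1+2j/w)$. Thus~\eqref{eq:orth} is a linear system for $u$ whose coefficients are polynomials in $1/w$, and at $1/w=0$ it is the system for the law (U). By step one, some minor of size $\dim\mathcal{I}_q$ is nonzero at $1/w=0$. This minor vanishes for only finitely many $w$.
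\end{proof}

The main result follows.

\begin{proposition}\label{prop:main}
For every $N\geq2$ there is a number $R_0(N)$ such that the following holds for each $R\geq R_0(N)$ and all $Q,Q'\in{\rm Sym}^3(\mathbb{R}^N)$.
\begin{enumerate}
 \item[\rm(a)] Let $w\geq1$. If $\mathcal{V}^\Lambda_R(Q,\Delta)=\mathcal{V}^\Lambda_R(Q',\Delta)$ for all $\Delta>0$ and infinitely many $\Lambda$, then $Q'\in O(N)\,Q$.
 \item[\rm(b)] Let $w\geq1$ lie outside a finite set which depends only on $N$ and $R$. If $\mathcal{V}^\epsilon_R(Q,\Delta)=\mathcal{V}^\epsilon_R(Q',\Delta)$ for all $\Delta>0$ and infinitely many $\epsilon$, then $Q'\in O(N)\,Q$.
\end{enumerate}
\end{proposition}
\begin{proof}
There is a degree $q_0$ such that the invariants of degree at most $q_0$ separate the orbits of $O(N)$ in $V$ (appendix~\ref{app:standard}). By proposition~\ref{prop:resolve} we can choose $R_0$ so that every $R\geq R_0$ resolves all degrees $q\leq q_0$.

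By~\eqref{eq:prob}, the quantities
\begin{equation*}
 \E\left[\left(\|Q\|^2-2s\,Q\cdot X+s^2\|X\|^2\right)^m\right],\qquad m=1,2,\ldots,
\end{equation*}
agree for $Q$ and $Q'$ at infinitely many $s$, and hence as polynomials in $s$. Putting $s=0$ gives $\|Q\|=\|Q'\|$. Therefore the polynomials $\E[(s\|X\|^2-2\,Q\cdot X)^m]$ agree as well. Their coefficients are nonzero multiples of the moments~\eqref{eq:moments}, so $M_{q,r}(Q)=M_{q,r}(Q')$ for all $q$ and $r$. By proposition~\ref{prop:span}, all invariants of degree at most $q_0$ agree on $Q$ and $Q'$.
\end{proof}

\section{Existence of isolated configurations}\label{sec:existence}
Let $e_1,\ldots,e_N$ be orthonormal and $n_1,\ldots,n_N>0$. For each nonempty $T\subset\{1,\ldots,N\}$, the tensor $\sum_jn_je_j^{\otimes3}$ has the eigenvector and eigenvalue
\begin{equation}\label{eq:odeco}
 \phi_T=h_T\sum_{i\in T}\frac{e_i}{n_i},\qquad h_T=\Big(\sum_{i\in T}n_i^{-2}\Big)^{-1/2},
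\end{equation}
as one checks directly; see~\cite{Robeva}. We will place $n_j$ terms near each $e_j$, and a bounded number of terms near $-\phi_T$ for $|T|=2,3$. The $n_j$ will be of very different sizes. This forces every competing configuration to have the same overall shape.

We say that a statement holds for $n_1\gg\cdots\gg n_N\gg1$, or \emph{eventually}, if it holds for all large integers $n_N$, for all integers $n_{N-1}$ that are large in terms of $n_N$, and so on up to $n_1$. Finitely many such statements eventually hold together. Put $n_{N+1}=1$ and
\begin{equation*}
 \delta_j=\sqrt{\frac{n_{j+1}}{n_j}},\qquad \rho_{ij}=\frac{\min(n_i,n_j)}{\max(n_i,n_j)}.
\end{equation*}
We will use the following fact several times:
\begin{equation}\label{eq:nonzero}
 \text{a holomorphic function $g(\delta)\not\equiv0$ near $\delta=0$ is eventually nonzero.}
\end{equation}
To see this, write $g=\delta_1^a\left(g_1(\delta_2,\ldots,\delta_N)+O(\delta_1)\right)$ with $g_1\not\equiv0$ and use induction on $N$.

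We need coordinates in which the eigenvector equations stay regular as $\delta\to0$. Note that $1/n_j$, $\rho_{ij}$, $\rho_{ia}\rho_{aj}/\rho_{ij}$ and $n_l\rho_{jl}/n_j$ are monomials in $\delta$ with nonnegative exponents. Let $f_1,\ldots,f_N$ be a basis of unit vectors, and write $f_a\cdot f_b=\rho_{ab}\,p_{ab}$. For $x\in\mathbb{R}^N$ put $v_j(x)=\sum_i\rho_{ij}x_if_i$. Then
\begin{equation*}
 v_j(x)\cdot v_l(y)=\rho_{jl}B_{jl}(x,y),\qquad
 B_{jl}(x,y)=\sum_{a,b}\frac{\rho_{ja}\rho_{ab}\rho_{bl}}{\rho_{jl}}\,p_{ab}\,x_ay_b.
\end{equation*}
Let $\Phi=\sum_\beta m_\beta\,v_l(x^\beta)^{\otimes3}$, where $l=l(\beta)$. The vector $v_j(x)$ is a unit eigenvector with eigenvalue $n_j\eta$ exactly when $B_{jj}(x,x)=1$ and
\begin{equation}\label{eq:eigen}
 \sum_\beta\frac{m_\beta}{n_l}\cdot\frac{n_l\rho_{jl}}{n_j}\cdot\frac{\rho_{jl}\rho_{li}}{\rho_{ji}}\,
 B_{jl}(x,x^\beta)^2\,x^\beta_i=\eta\,x_i\qquad(i=1,\ldots,N).
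\end{equation}
For an orthonormal basis and $\Phi=\sum_ln_lf_l^{\otimes3}$, these equations become, at $\delta=0$,
\begin{equation}\label{eq:limit}
 x_j^2=1,\qquad x_i^2=\eta x_i\quad(i\leq j),\qquad 0=\eta x_i\quad(i>j).
\end{equation}
The solutions with $x_j=1$ are $\eta=1$ and the indicator vectors $x=\one_T$ with $\max T=j$. The Jacobian is invertible at each of them.

\begin{proposition}\label{prop:isolated}
Fix positive integers $k_T$ for all $T$ with $|T|\in\{2,3\}$. For $n_1\gg\cdots\gg n_N\gg1$ there are unit vectors $\psi_T$, $1\leq|T|\leq3$, such that the configuration consisting of $n_j$ copies of $\psi_{\{j\}}$ and $k_T$ copies of $-\psi_T$, all of weight $1$, is isolated. Moreover, the $\psi_T$ are non-degenerate eigenvectors of its tensor, the $\psi_{\{j\}}$ form a basis, and the tensors $\psi_T^{\otimes3}$ are linearly independent.
\end{proposition}
\begin{proof}
We set up the equations for general multiplicities, so that they also cover the competitors. Let $b=(b_T)_{T\neq\emptyset}$ be a vector of integers. Put $m_{\{j\}}=n_j+b_{\{j\}}$, and $m_T=b_T$ for $|T|\geq2$. Consider
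\begin{equation*}
 \Phi=\sum_Tm_T\,\psi_T^{\otimes3},\qquad \psi_{\{j\}}=f_j,\qquad \psi_T=v_{\max T}(x^T)\quad(|T|\geq2).
\end{equation*}
The system $\mathcal{S}(b)$ has as unknowns the $p_{ij}$ with $i<j$, and $(x^T,\eta_T)$ for each $T$ with $|T|\geq2$ and $b_T\neq0$. Its equations are the eigenvector equations for these $\psi_T$, together with the components $i<j$ of~\eqref{eq:eigen} for each $f_j$. With $l=\max T$, the latter read
\begin{equation}\label{eq:heavy}
 \frac{m_{\{i\}}}{n_i}\,p_{ij}^2=\frac{E_{ij}}{n_j},\qquad
 E_{ij}=-\sum_{|T|\geq2}b_T\,\rho_{jl}\,\frac{\rho_{jl}\rho_{li}}{\rho_{ji}}\,B_{jl}(\one_{\{j\}},x^T)^2\,x^T_i.
\end{equation}
There are as many equations as unknowns. Both the equations and $H/n_1^2$ are polynomial in the unknowns and in $\delta$. At $\delta=0$, equation~\eqref{eq:heavy} becomes $p_{ij}^2=0$, and the other equations then reduce to~\eqref{eq:limit}. So the \emph{base point} $p_{ij}=0$, $x^T=\one_T$, $\eta_T=1$ is an isolated complex solution at $\delta=0$. We write $b^*$ for the vector with $b^*_T=-k_T$ if $|T|\in\{2,3\}$, and $b^*_T=0$ otherwise.

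{\bf Step one}: Construction.\\
Let $b=b^*$. At the base point and $\delta=0$, the quantity $E_{ij}$ is the sum of the $k_T$ with $i\in T$ and $\max T=j$, which is positive. Nearby,~\eqref{eq:heavy} therefore says that
\begin{equation}\label{eq:root}
 p_{ij}=\varsigma_{ij}\,\delta_j\cdots\delta_N\sqrt{E_{ij}}
\end{equation}
for some signs $\varsigma_{ij}$. With~\eqref{eq:root} in place of~\eqref{eq:heavy}, the Jacobian at the base point is block triangular and invertible. Each choice of signs thus gives exactly one solution near the base point. It is holomorphic in $\delta$ and real for real $\delta$. Call its energy $H_\varsigma$. We choose the solution with all signs positive, and call its energy $H_+$. The matrix $(\rho_{ab}p_{ab})$ is close to the identity, so it is the Gram matrix of a real basis.

We must check that the $f_j$ are eigenvectors. By antisymmetry,
\begin{equation*}
 \sum_Tm_T\,\psi_T\wedge\Phi\psi_T^2=\sum_{T,T'}m_Tm_{T'}(\psi_T\cdot\psi_{T'})^2\,\psi_T\wedge\psi_{T'}=0.
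\end{equation*}
On the left, the terms with $|T|\geq2$ vanish. Writing $\Phi f_j^2=\sum_ic_{ji}f_i$, we obtain $n_jc_{ji}=n_ic_{ij}$. Equation~\eqref{eq:heavy} says that $c_{ji}=0$ for $i<j$, so this holds for all $i\neq j$. The configuration is therefore balanced.

For this fixed tensor $\Phi$, the coefficients of its eigenvector equations tend to those of~\eqref{eq:limit} as $\delta\to0$. Hence every $\psi_T$ is eventually non-degenerate, with a nonzero eigenvalue.

The Gram determinant of the $\psi_T^{\otimes3}$ is holomorphic in $\delta$. If $\delta_N=0$ and the other $\delta_j$ are small and positive, the $\psi_T$ are the vectors~\eqref{eq:odeco}, which depend only on the ratios of the $n_j$. A cubic monomial containing exactly the variables in $T'$ is nonzero at $\phi_T$ if and only if $T'\subset T$. By triangularity, the $\phi_T^{\otimes3}$ with $|T|\leq3$ are independent. By~\eqref{eq:nonzero}, the $\psi_T^{\otimes3}$ are eventually independent too.

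{\bf Step two}: Property (I1).\\
A null vector of the Hessian of $H$ is a variation of the $\phi^\alpha$ which preserves all eigenvector equations to first order. Subtract the linearised equations of two coinciding terms. The variation of $\Phi$ cancels, and non-degeneracy of the eigenvector shows that the two terms have the same variation. The null vector thus gives a solution of the linearisation of $\mathcal{S}(b^*)$. Since $p_{ij}\neq0$, the linearisations of~\eqref{eq:heavy} and~\eqref{eq:root} are equivalent, so the variations of $p$ and of all $x^T$ vanish. These variables determine the configuration up to $O(N)$, and the null vector is an infinitesimal rotation.

{\bf Step three}: A competitor solves one of finitely many systems.\\
In this step, $o(1)$ denotes a quantity that is eventually smaller than any given positive number. Put $\nu_j=n_j-\sum_{\max T=j}k_T$ and $\kappa=2\sum_Tk_T$, so that our configuration has length $R=\sum_j\nu_j+\kappa$. In the sum $H_+=\sum m_Tm_{T'}(\psi_T\cdot\psi_{T'})^3$, a pair with $\max T=j$ and $\max T'=l\neq j$ contributes $O(n_jn_l\rho_{jl}^3)=o(1)$. A pair $T\neq T'$ with the same maximum $j$ contributes
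\begin{equation*}
 m_Tm_{T'}+O\Big(n_j\max_{i\neq j}\rho_{ij}^2\Big)=m_Tm_{T'}+o(1).
\end{equation*}
Hence $H_+=\sum_j\nu_j^2+o(1)$.

Now take any balanced configuration of length at most $R$ and energy $H_+$. Lemma~\ref{lem:confine} applies to it, and $\nu_j/n_j=1+o(1)$. So all its weights are $1$, and in a suitable orthonormal basis its vectors are $\phi^\alpha=\sigma_\alpha v_j(x^\alpha)$ for $\alpha\in I_j$, where $\sigma_\alpha=\pm1$ and
\begin{equation}\label{eq:ell2}
 \sum_{\alpha\in I_j}\sigma_\alpha=\nu_j,\qquad x^\alpha_j=1+o(1),\qquad\sum_{\alpha\in I_j}(x^\alpha_i)^2\leq C\quad(i\neq j).
\end{equation}
Here $C$ is independent of $n$, and $\nu_j\leq|I_j|\leq\nu_j+\kappa$. By the Cauchy--Schwarz inequality,
\begin{equation*}
 \frac1{n_l}\sum_{\beta\in I_l}\sigma_\beta\,(x^\beta)^{\otimes3}=\one_{\{l\}}^{\otimes3}+o(1).
\end{equation*}
The eigenvector equations of the competitor's tensor therefore differ from~\eqref{eq:limit} by $o(1)$ in their coefficients. Each $x^\alpha$ is a bounded solution, so $x^\alpha=\one_T+o(1)$ for some $T$. Because the Jacobian of~\eqref{eq:limit} is invertible, two solutions with the same $T$ coincide.

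The competitor thus consists of copies of vectors $\pm\psi_T$. Let $m_T$ be the number of copies, counted with sign. By~\eqref{eq:ell2}, only boundedly many terms have $|T|\geq2$. Consequently the corresponding vector $b$ lies in a finite set which does not depend on $n$. Now pass to the basis $f_j=\psi_{\{j\}}$. Then $p_{ij}=o(1)$ for $i\neq j$. The matrix that converts the new coordinates of a vector $v_j(x)$ into the old ones has entries $(\rho_{ji}\rho_{ia}/\rho_{ja})\,x^{\{i\}}_a$, so it is the identity up to $o(1)$. We conclude that the competitor gives a solution of $\mathcal{S}(b)$ at distance $o(1)$ from the base point.

{\bf Step four}: Other multiplicities give other energies.\\
Let $b\neq b^*$, and form the product
\begin{equation*}
 \Pi_b(\delta)=\prod\frac{H-H_+}{n_1^2}
\end{equation*}
over the complex solutions of $\mathcal{S}(b)$ in a small ball around the base point, counted with multiplicity. It is holomorphic near $\delta=0$ (appendix~\ref{app:standard}). By~\eqref{eq:nonzero} it suffices to show that $\Pi_b\not\equiv0$, and for this we may take the limits in a different order.

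Fix small positive $\delta_1,\ldots,\delta_{N-1}$ and let $L=n_N\to\infty$, so that all $n_j$ are proportional to $L$. For each solution in the ball,~\eqref{eq:heavy} gives $p_{ij}=O(L^{-1/2})$. The remaining equations then show that $x^T$ tends to the coordinate vector of $\phi_T$. The cross terms between different $f_j$ contribute $O(L^{1/2})$ to $H$, and therefore
\begin{equation*}
 H=\sum_jn_j^2+2\sum_{T\neq\emptyset}b_Th_T+o(L).
\end{equation*}
The same formula with $b^*$ gives $H_+$. The functions $h_T$ are homogeneous of degree one in $n$. They are also linearly independent on any open set: in the variables $n_i^{-2}$ they are Laplace transforms of measures on the distinct rays $\mathbb{R}_{>0}\one_T$. We can thus choose $\delta_1,\ldots,\delta_{N-1}$ so that $\sum_T(b_T-b^*_T)h_T\neq0$. Then every factor of $\Pi_b$ is nonzero for large $L$.

{\bf Step five}: Other signs give other energies.\\
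Eventually, then, every competitor has $b=b^*$. Since $\sum_T|m_T|=R$, it has length exactly $R$ and contains no pair of opposite vectors. It is one of the solutions of step one. It remains to show that $H_\varsigma\not\equiv H_+$ if some sign is negative.

We use the same limit $L\to\infty$. Put $\theta_{ij}=f_i\cdot f_j$ and $\gamma_{ij}=\sum_{T\ni i,j}k_Th_T^3>0$. Without the rescaling,~\eqref{eq:heavy} reads $n_i\theta_{ij}^2=(1+o(1))\,\gamma_{ij}/(n_in_j^2)$, so
\begin{equation*}
 \theta_{ij}=\varsigma_{ij}\,(1+o(1))\,\frac{\sqrt{\gamma_{ij}}}{n_in_j}.
\end{equation*}
In the Gram--Schmidt basis, $f_j=e_j+\sum_{i<j}\theta_{ij}e_i+O(L^{-1})$ and $\psi_T=\phi_T+O(L^{-1/2})$. As $\phi_T$ is a critical point of $\sum_jn_jx_j^3$ on the sphere,
\begin{equation*}
 \sum_jn_j(f_j\cdot\psi_T)^3=h_T+3\sum_{\substack{i<j\\ i,j\in T}}\frac{h_T^3\,\theta_{ij}}{n_in_j}+O(1).
\end{equation*}
It follows that
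\begin{align*}
 H_\varsigma-\sum_jn_j^2+2\sum_Tk_Th_T
 &=\sum_{i<j}\Big(2n_in_j\theta_{ij}^3-\frac{6\gamma_{ij}\theta_{ij}}{n_in_j}\Big)+O(1)\\
 &=-4\sum_{i<j}\varsigma_{ij}\,\frac{\gamma_{ij}^{3/2}}{(n_in_j)^2}+o(L^{1/2}).
\end{align*}
Each fraction in the last sum is a positive multiple of $L^{1/2}$. If some sign is negative, we get $H_\varsigma>H_+$ for large $L$. Applying~\eqref{eq:nonzero} to $(H_\varsigma-H_+)/n_1^2$ completes the proof of (I2).
\end{proof}

The number of multiplicities in this construction is
\begin{equation*}
 d=N+\binom N2+\binom N3=\dim V-\dim O(N).
\end{equation*}
This is exactly the number needed to detect every invariant.

\begin{proposition}\label{prop:resolve}
For given $N$ and $q$, every sufficiently large $R$ resolves the degree $q$.
\end{proposition}
\begin{proof}
Let $u\in\mathcal{I}_q$ be nonzero. Let $\mathcal{Y}_u$ be the semialgebraic set of tuples $(m_T,\psi_T)_{1\leq|T|\leq3}$ in $(\mathbb{R}\times S^{N-1})^d$ with the following properties: the $\psi_{\{j\}}$ form a basis, the $\psi_T^{\otimes3}$ are independent, each $\psi_T$ is a non-degenerate eigenvector of $\Phi=\sum_Tm_T\psi_T^{\otimes3}$, and $u(\Phi)=0$.

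A tensor has finitely many non-degenerate eigenvectors, and $\Phi$ and the $\psi_T$ determine the $m_T$. So the map from $\mathcal{Y}_u$ to $\{u=0\}$ has finite fibres, and $\dim\mathcal{Y}_u\leq\dim V-1$. The group $O(N)$ acts freely on $\mathcal{Y}_u$ and fixes $m$. Hence the projection of $\mathcal{Y}_u$ to $m\in\mathbb{R}^d$ has dimension at most $d-1$. It lies in the zero set of a nonzero polynomial $\pi_u$, whose degree is at most a number $D$ depending only on $N$ and $q$ (appendix~\ref{app:standard}). The projection is a cone, so we may take $\pi_u$ homogeneous.

We now choose a finite set of test points, independent of $u$. Let each $k_T$ range over $\{1,\ldots,D+1\}$. For each $k$, choose $D+1$ values of $n_N$ that are large enough for proposition~\ref{prop:isolated}. For each of those, choose $D+1$ large enough values of $n_{N-1}$, and continue up to $n_2$. A polynomial of degree at most $D$ in $(k,n_N,\ldots,n_2)$ which vanishes at all these points is zero, as one sees by treating the variables in reverse order.

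If $R$ is large, then $n_1=R-\sum_{j\geq2}n_j-\sum_Tk_T$ is large enough at every test point. Each test point then gives an isolated configuration of length $R$. If $u$ vanished at all their tensors, $\pi_u(n,-k)$ would vanish on the whole hyperplane $\sum_jn_j+\sum_Tk_T=R$. This is impossible for a nonzero homogeneous polynomial.
\end{proof}

\section{Tensors that small ranks cannot distinguish}\label{sec:small}
The rank in proposition~\ref{prop:main} has to grow with $N$. We use pairs of inequivalent Clifford systems of equal dimension. Such pairs underlie the isoparametric hypersurfaces of Ferus, Karcher and M\"unzner~\cite{FKM} and the isospectral manifolds of Gordon~\cite{Gordon}.

\begin{proposition}\label{prop:clifford}
Let $p\geq5$, $p\equiv1\pmod4$ and $N\geq p+2^p$. There are $Q,Q'\in{\rm Sym}^3(\mathbb{R}^N)$ with $Q'\notin O(N)\,Q$ whose volumes agree for all $R<p$, all $w$ and $\Delta$, and all values of either regulator. Consequently $R_0(N)\geq\log_2N-5$ for every $N$.
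\end{proposition}
\begin{proof}
With the real Pauli matrices $\sigma_x$ and $\sigma_z$, define
\begin{equation*}
 P_a=\sigma_z^{\otimes(a-1)}\otimes\sigma_x\otimes1^{\otimes(p-1-a)}\quad(a<p),\qquad P_p=P_1\cdots P_{p-1}.
\end{equation*}
Since $4$ divides $p-1$, these are symmetric, anticommuting involutions of size $2^{p-1}$, and $P_1\cdots P_p=1$. Write $P(y)=\sum_ay_aP_a$. Split a vector in $\mathbb{R}^N$ into $y\in\mathbb{R}^p$, $z\in\mathbb{R}^{2^p}$ and the remaining coordinates. Let $Q$ and $Q'$ be the cubic forms $z\cdot A(y)z$ and $z\cdot A'(y)z$, where
\begin{equation*}
 A(y)=P(y)\oplus P(y),\qquad A'(y)=P(y)\oplus(-P(y)).
\end{equation*}
Their components differ only by signs, so $\|Q\|=\|Q'\|$.

Given $\phi^1,\ldots,\phi^R$ with $R<p$, choose a unit vector $v\in\mathbb{R}^p$ orthogonal to $y^1,\ldots,y^R$, as a measurable function of these. Replace every $z^\alpha$ by $(1\oplus P(v))z^\alpha$. For fixed $y^1,\ldots,y^R$ this is a single orthogonal map, so it preserves the measure, the weights and $\|\Phi\|$. Since $P(v)$ anticommutes with each $P(y^\alpha)$, it turns $Q\cdot\Phi$ into $Q'\cdot\Phi$. The volumes are therefore equal.

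For both forms, the squared norm of the Hessian matrix is $4\cdot2^p|y|^2+8p|z|^2$. The two coefficients are different and nonzero, so an orthogonal equivalence would preserve the $y$-space and the $z$-space. It would give $A'(y)=g_2^{\rm T}A(g_1y)\,g_2$ with $g_1,g_2$ orthogonal. Multiply these identities over the standard basis of $\mathbb{R}^p$. The left-hand side gives $1\oplus(-1)$ and the right-hand side gives $\det g_1$ times the identity, a contradiction.

The bound on $R_0(N)$ is trivial for $N<64$. Otherwise take the largest $p\equiv1\pmod4$ with $2^{p+1}\leq N$.
\end{proof}

\section{Conclusions and discussions}\label{sec:conclusion}
For real symmetric tensors of degree three, counting approximate decompositions of one large rank loses no information beyond the choice of an orthonormal frame. By propositions~\ref{prop:span} and~\ref{prop:resolve}, any given invariant polynomial is a finite linear combination of moments of the sharply cut off volume once $R$ is large. In the language of the CTM, a spatial slice is determined by how many discrete spaces with $R$ points lie at each distance from it, for each value of the cutoff. This includes the highly symmetric slices.

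Several questions remain. We have no explicit upper bound on $R_0(N)$, and we do not know whether the logarithmic lower bound is close to the truth. For the Gaussian regulator we have not determined the finite set of exceptional exponents, which may well be empty. In particular, for that regulator we do not know whether $w=1$ or $w=N/3$ is exceptional. The proof also varies the regulator, so it says nothing about the volume after the regulator has been removed.

Finally, the degree three enters in an essential way. The real eigenvectors~\eqref{eq:odeco} supply as many independent multiplicities as there are invariant parameters. For fixed $N$ and large degree, an orthogonally decomposable tensor has too few real eigenvectors, and an extension along these lines would have to reach complex critical points. Higher degrees and non-symmetric tensors are not treated here.

\appendix
\section{The confinement lemma}\label{app:lemma}
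The following lemma was used in step three of proposition~\ref{prop:isolated}. In this appendix the ratios $\rho_{ij}$ are formed from the integers $\nu_j$.

\begin{lemma}\label{lem:confine}
For $N\geq1$ and $\kappa\geq0$ there is a constant $C$ such that the following holds for $\nu_1\gg\cdots\gg\nu_N\gg1$. Suppose that a balanced configuration in $\mathbb{R}^N$ has length at most $\sum_j\nu_j+\kappa$, and that $|H-\sum_j\nu_j^2|\leq1$. Then all its eigenvalues are nonzero. Moreover, there are an orthonormal basis $e_1,\ldots,e_N$, a partition $I_1,\ldots,I_N$ of the terms and signs $\sigma_\alpha$ such that $\sigma_\alpha\phi^\alpha\cdot e_j>0$ for $\alpha\in I_j$, and
\begin{equation}\label{eq:confine}
 \sum_{\alpha\in I_j}\sigma_\alpha=\nu_j,\qquad\sum_{\alpha\in I_j}(\phi^\alpha\cdot e_i)^2\leq C\rho_{ij}^2\quad(i\neq j).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $N$. For $N=1$, the tensor is a nonzero number. So all weights are $1$, and the tensor is an integer, which must be $\pm\nu_1$.

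Let $N\geq2$. Fix $\nu_2\gg\cdots\gg\nu_N\gg1$ for which the lemma holds in dimension $N-1$, with in addition $\nu_N\geq\kappa$ and $\nu_j\geq\nu_{j+1}^2$. Put $r=\sum_{j\geq2}\nu_j+\kappa$. Consider any sequence of configurations as in the lemma, with $t=\nu_1\to\infty$. It suffices to prove the conclusion along a subsequence, with a constant depending only on $N$ and $\kappa$.

{\bf Step one}: The largest cluster.\\
In this step the implied constants may depend on $r$. We have $\|\Phi\|=t+O(1/t)$. Since the configuration is balanced, $H=\sum_\alpha\Phi(\phi^\alpha)$. Thus
\begin{equation}\label{eq:deficit}
 \sum_\alpha\left(\|\Phi\|-\Phi(\phi^\alpha)\right)\leq(t+r)\|\Phi\|-H=O(t).
\end{equation}
The summands are nonnegative and there are at least $\|\Phi\|$ of them. So the maximum of the cubic form on the sphere is $t-O(1)$. Rotate so that it is attained at $e_1$. Then
\begin{equation*}
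 \|\Phi-\Phi(e_1)\,e_1^{\otimes3}\|^2=H-\Phi(e_1)^2=O(t),
\end{equation*}
and $\Phi/t\to e_1^{\otimes3}$.

The critical points of $x_1^3$ on the sphere are the non-degenerate points $\pm e_1$ and the points of the equator. For large $t$, each $\phi^\alpha$ is therefore either equal to $\pm e_1$ or satisfies $s_\alpha:=\phi^\alpha\cdot e_1=o(1)$. The terms of the first kind have nonzero eigenvalue and weight $1$, and they form $I_1$. The terms of the second kind have $\Phi(\phi^\alpha)=o(t)$, so their number is bounded by~\eqref{eq:deficit}. From now on $\alpha$ and $\beta$ run over the second kind. We have
\begin{equation*}
 \Phi=t'e_1^{\otimes3}+\sum_\beta\lambda_\beta(\phi^\beta)^{\otimes3}
\end{equation*}
with an integer $t'=t+O(1)$. This gives $H=t'^2+o(t)$, and hence $t'=t$. It follows that there are at most $r$ terms of the second kind.

Put $c_{\alpha\beta}=\phi^\alpha\cdot\phi^\beta$. The $e_1$-component of the eigenvector equation is
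\begin{equation*}
 t\,s_\alpha^2(1-s_\alpha^2)=\sum_\beta\lambda_\beta\left(c_{\alpha\beta}^3s_\alpha-c_{\alpha\beta}^2s_\beta\right).
\end{equation*}
Taking the largest $|s_\alpha|$ shows that $z_\alpha:=ts_\alpha$ is bounded. Pass to a subsequence along which the number of these terms is constant and all $\lambda_\alpha$, $\phi^\alpha$ and $z_\alpha$ converge. Since $ts_\alpha^2\to0$, the limit is a balanced configuration in $e_1^\perp$, and its eigenvalues are the limits of the original ones. Its length is at most $r$ and its energy is within $1$ of $\sum_{j\geq2}\nu_j^2$.

By induction, the limiting eigenvalues are nonzero. So for large $t$ all eigenvalues are nonzero and all weights are $1$. The induction also supplies $e_j$ and $I_j$ for $j\geq2$, and the signs. After the constant is increased by $1$, every assertion holds for large $t$, except possibly the inequality in~\eqref{eq:confine} with $i=1$. For that inequality it suffices to prove, for the limiting values, that
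\begin{equation}\label{eq:goal}
 \sum_{\alpha\in I_j}z_\alpha^2=O(\nu_j^2)\qquad(j\geq2).
\end{equation}

{\bf Step two}: The distance from the equator.\\
All quantities now denote their limits, and the implied constants, including the one in~\eqref{eq:goal}, depend only on $N$ and $\kappa$. We have
\begin{equation}\label{eq:z}
 z_\alpha^2=\sum_\beta\left(c_{\alpha\beta}^3z_\alpha-c_{\alpha\beta}^2z_\beta\right).
\end{equation}
By induction, $|I_l|\leq\nu_l+\kappa\leq2\nu_l$, and at most $\kappa$ signs are negative. For $\alpha\in I_j$ and $\beta\in I_l$ we have $c_{\alpha\beta}=O(\rho_{jl})$, since $\rho_{ji}\rho_{il}\leq\rho_{jl}$.

Let $Z$ be the maximum of $|z_\alpha|/\nu_j$ over all $j\geq2$ and $\alpha\in I_j$. Using $\nu_l\rho_{jl}\leq\nu_j$ in~\eqref{eq:z} gives $Z^2=O(Z)$. Thus $z_\alpha=O(\nu_j)$ for $\alpha\in I_j$.

We prove~\eqref{eq:goal} for $j=2,3,\ldots$ in turn. Multiply~\eqref{eq:z} by $\sigma_\alpha$ and sum over $\alpha\in I_j$. For $\beta\in I_j$, exchanging $\alpha$ and $\beta$ in the second term gives the contribution
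\begin{equation*}
 \sum_{\alpha,\beta\in I_j}z_\alpha\,c_{\alpha\beta}^2\,(\sigma_\alpha c_{\alpha\beta}-\sigma_\beta).
\end{equation*}
Here
\begin{equation*}
 |\sigma_\alpha c_{\alpha\beta}-\sigma_\beta|=\tfrac12|\sigma_\alpha\phi^\alpha-\sigma_\beta\phi^\beta|^2\leq|\sigma_\alpha\phi^\alpha-e_j|^2+|\sigma_\beta\phi^\beta-e_j|^2,
\end{equation*}
and $\sum_{\alpha\in I_j}|\sigma_\alpha\phi^\alpha-e_j|^2=O(1)$ by~\eqref{eq:confine} in dimension $N-1$. This contribution is therefore $O(\nu_j^2)$.

The terms with $\beta\in I_l$, $l\neq j$, contribute
\begin{equation*}
 O\left(\nu_j^2\,\nu_l\,\rho_{jl}^3\right)+O\Big(\nu_j\,\rho_{jl}^2\sum_{\beta\in I_l}|z_\beta|\Big).
\end{equation*}
The first part is $O(\nu_j^2)$, because $\nu_l\rho_{jl}^3\leq1$. If $l>j$, the second part is $O(\nu_l^4/\nu_j)=O(\nu_j)$. If $l<j$, then~\eqref{eq:goal} for $l$ and the Cauchy--Schwarz inequality give $\sum_{\beta\in I_l}|z_\beta|=O(\nu_l^{3/2})$, so the second part is $O(\nu_j^3\nu_l^{-1/2})=O(\nu_j^2)$.

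Altogether $\sum_{\alpha\in I_j}\sigma_\alpha z_\alpha^2=O(\nu_j^2)$. At most $\kappa$ summands are negative, and each of them is $O(\nu_j^2)$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Standard results used}\label{app:standard}
\paragraph{Stationary phase.} Let $H$ be a smooth real function on a Riemannian manifold, and let $a$ be smooth with compact support. Suppose that the critical points of $H$ in the support form a compact connected submanifold $\mathcal{C}$ of codimension $c$, and that the normal Hessian $H''$ is invertible, with signature $\sigma$. Then, as $\tau\to+\infty$,
\begin{equation}\label{eq:stationary}
 \int a\,\e^{i\tau H}=\Big(\frac{2\pi}{\tau}\Big)^{c/2}\e^{i\tau H(\mathcal{C})+i\pi\sigma/4}
 \left(\int_{\mathcal{C}}\frac{a}{\sqrt{|\det H''|}}+O(1/\tau)\right).
\end{equation}
This is the stationary phase formula with parameters~\cite[section 7.7]{Hormander}, applied in the normal directions.

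\paragraph{Products over solutions.} Let $F(z,\delta)\in\mathbb{C}^m$ be holomorphic in $z\in\mathbb{C}^m$ and $\delta$, and let $z_0$ be an isolated zero of $F(\cdot,0)$. Fix a sufficiently small ball around $z_0$. For small $\delta$, the number of zeros of $F(\cdot,\delta)$ in the ball, counted with multiplicity, is finite and constant. The sum of a holomorphic function $g(z,\delta)$ over these zeros is holomorphic in $\delta$, as it is given by a residue integral~\cite[chapter 5]{GH}. By Newton's identities, the product is holomorphic too.

\paragraph{Semialgebraic sets.} If all nonempty fibres of a semialgebraic map have dimension at least $c$, then the dimension of its domain is at least $c$ plus that of its image. If the fibres are finite, the two dimensions are equal. Projections of semialgebraic sets are semialgebraic~\cite{BCR}. Treating the coefficients of $u$ as additional variables, we see that the projections of all the sets $\mathcal{Y}_u$ are described by sign conditions on a bounded number of polynomials of bounded degree. A set so described which has empty interior lies in the zero set of the product of those polynomials that are not identically zero. This gives the bound $D$ in proposition~\ref{prop:resolve}.

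\paragraph{Invariants.} The invariant polynomials of a compact group acting linearly on a finite-dimensional real vector space form a finitely generated algebra, and they separate the orbits~\cite[chapter 3]{OV}.

\begin{thebibliography}{99}
\bibitem{CTM} N.~Sasakura, \emph{Canonical tensor models with local time}, Int. J. Mod. Phys. A 27 (2012) 1250020, arXiv:1111.2790.
\bibitem{KOS} T.~Kawano, D.~Obster and N.~Sasakura, \emph{Canonical tensor model through data analysis: Dimensions, topologies, and geometries}, Phys. Rev. D 97 (2018) 124061, arXiv:1805.04800.
\bibitem{OS} D.~Obster and N.~Sasakura, \emph{Counting tensor rank decompositions}, arXiv:2107.10237.
\bibitem{Sym} D.~Obster and N.~Sasakura, \emph{Emergent symmetries in the canonical tensor model}, PTEP 2018 (2018) 043A01, arXiv:1710.07449.
\bibitem{Gurau} R.~Gurau, \emph{On the generalization of the Wigner semicircle law to real symmetric tensors}, arXiv:2004.02660.
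\bibitem{FHRY} L.~Fang, H.-L.~Huang, S.~Ruan and Y.~Ye, \emph{Eigenvalues and equivalence classes of third-order symmetric tensors}, arXiv:2512.10263.
\bibitem{Assaad} O.~J.~Assaad, \emph{Correlated Gaussian moments determine polynomials up to orthogonal equivalence}, arXiv:2608.14475.
\bibitem{DG} J.~J.~Duistermaat and V.~W.~Guillemin, \emph{The spectrum of positive elliptic operators and periodic bicharacteristics}, Invent. Math. 29 (1975) 39--79.
\bibitem{DOT} J.~Draisma, G.~Ottaviani and A.~Tocino, \emph{Best rank-$k$ approximations for tensors: generalizing Eckart--Young}, arXiv:1711.06443.
\bibitem{Robeva} E.~Robeva, \emph{Orthogonal decomposition of symmetric tensors}, arXiv:1409.6685.
\bibitem{FKM} D.~Ferus, H.~Karcher and H.-F.~M\"unzner, \emph{Cliffordalgebren und neue isoparametrische Hyperfl\"achen}, Math. Z. 177 (1981) 479--502.
\bibitem{Gordon} C.~S.~Gordon, \emph{Isospectral closed Riemannian manifolds which are not locally isometric}, J. Differential Geom. 37 (1993) 639--649.
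\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{GH} P.~Griffiths and J.~Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{OV} A.~L.~Onishchik and E.~B.~Vinberg, \emph{Lie Groups and Algebraic Groups}, Springer, 1990.
\end{thebibliography}

\end{document}
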